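# A shoreline Courant condition for semi-implicit wetting and drying

Claude

*Autonomous unpublished manuscript*

*Keywords:* Mildly nonlinear systems; Semi-implicit methods; Wetting and drying; Boussinesq equation; Courant condition; Confined–unconfined aquifers

**Abstract.** Semi-implicit methods for wetting and drying take the face depths from the old time level and solve one mildly nonlinear system per step. They conserve volume, keep the depth non-negative, and are stable for every time step $\tau$. In this paper the convergence of the method of Casulli and Zanolli is analysed for the Boussinesq equation with constant porosity and conductivity, over a Lipschitz bed, on uniform grids of size $h$ in one or two dimensions. For phreatic flows with bounded non-negative recharge, the method converges for all bounded initial data if $\tau/h\to0$, and this requirement cannot be weakened. At a fixed ratio $\tau/h$ it converges, for Lipschitz recharge, to any Lipschitz solution whose flow Courant number is at most one near the shoreline, however large it may be elsewhere. This includes confined–unconfined aquifers without sources. Conversely, for source-free phreatic flows with a regular shoreline over a flat bed, convergence fails if the shoreline Courant number exceeds $1$ in one dimension, or $1.21$ in two. The constant $1$ is optimal in both dimensions. In the phreatic case, error bounds are derived for Lipschitz solutions, and a lower bound on the face depths is shown to remove the time step restriction.

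## 1. Introduction

The question to be answered is for which time steps a semi-implicit discretization with wetting and drying approximates the solution of the Boussinesq equation

$$\partial_tU+\nabla\cdot(Uv)=\phi,\qquad U=V(x,H),\qquad v=-\nabla H\qquad\text{in }Q=\Omega\times(0,t_f), \tag{1}$$

where:

- $\Omega=(0,1)^n$, $n=1,2$, has an impermeable boundary. Porosity and conductivity are constant and scaled to one.
- $H\ge b$ is the piezometric head, $U$ is the saturated depth, and $v$ is the velocity. The bed elevation $b(x)$ has Lipschitz constant $\Lambda$, the aquifer thickness is $D(x)$, and
$$V(x,z)=\min\{(z-b(x))_+,\,D(x)\}. \tag{2}$$
- The initial depth $U_0$ is bounded, with $0\le U_0\le D$ and $U_0\not\equiv0$.
- One of the following assumptions holds:

 **P** (phreatic): $D=\infty$, and $\phi$ is bounded and non-negative;

 **C** (confined–unconfined): $D$ is Lipschitz and positive on $\bar\Omega$, $\phi=0$, and $\int_\Omega U_0<\int_\Omega D$.

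A *solution* is a weak solution with $H\in L^\infty(Q)\cap L^2(0,t_f;W^{1,2}(\Omega))$ and $U\in C([0,t_f];L^1(\Omega))$. Under **P** one exists for all the above data. Indeed, for smooth positive approximations the maximum principle bounds the head, multiplication by $\log U$ bounds its gradient, and the usual compactness argument applies [1,2].

Casulli and Zanolli [3] discretize (1) by finite volumes. The stored volume is an implicit nonlinear function of the head, whereas the face depths are taken from the previous time level. Each step is a mildly nonlinear system $\mathbf V(\boldsymbol\eta)+T\boldsymbol\eta=\mathbf b$, for which they provide globally convergent nested Newton iterations (see also [4]). The same construction underlies the shallow water models in [5,6]. Ref. [3] shows how to solve each step, but not whether the computed flow is close to the true one.

Convergence is known for fully implicit finite volume methods for degenerate parabolic equations [7,8], and for linear relaxation schemes [9]. An $L^1$ error of order $h^{1/3}$ for monotone schemes in one dimension is obtained in [10]. A semi-implicit time discretization of the degenerate Richards equation is analysed in [11]. No convergence theorem seems to be available for the method of [3] in the presence of dry regions.

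One obstacle is that this method is neither monotone nor an $L^1$ contraction. As an example, on three cells over a flat bed, a very large step takes the depths $(1,0,0)$ to nearly $(\frac12,\frac12,0)$, but takes $(1,\varepsilon,0)$ to nearly $(\frac13,\frac13,\frac13)$. Another obstacle, familiar to practitioners, is that the wet region can gain only one layer of cells per step. A domain of dependence argument [12] therefore suggests a Courant condition, although the equation is parabolic and the method is unconditionally stable.

In this paper it is shown that this is essentially the only restriction. With $|v|_1=\sum_l|v_l|$ and $\tau=\lambda h$, the relevant condition is that, for some $U_*>0$,

$$\lambda|v|_1\le1\qquad\text{a.e. on }\{0<U<U_*\}. \tag{3}$$

It involves only the exact velocity, and only in an arbitrarily shallow strip along the shoreline. Under **P** the method converges for all data if $\tau/h\to0$ (Theorem 1). For Lipschitz $H$ and $\phi$, under **P** or **C**, condition (3) suffices (Theorem 2). For source-free phreatic flows over a flat bed with a regular shoreline, (3) is also necessary, up to the borderline case in one dimension and up to a factor $1.21$ in two (Theorem 3 and Corollary 1).

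The proofs rest on one observation. The flux that is missing at a nearly closed face is paid for by the dissipation of the backward Euler step in the cell being flooded, and the two balance at Courant number one. The logarithmic test function used below is adapted from the uniqueness theory of quasilinear equations (see [13,14]). Lemma 5 is a discrete form of the local energy method [15].

The method is described in Section 2. Comparison estimates are derived in Section 3 and applied in Section 4. Section 5 gives the necessary condition, and Section 6 an unconditionally convergent modification. Finally, the exact threshold for a test problem is determined in Section 7.

## 2. The semi-implicit method

Let $\Omega$ be divided into cells $\Omega_i$ with side $h$ and centre $x_i$. Write $j\sim i$ if two cells share a face $\Gamma_{ij}$, and set $t_k=k\tau$. Let $b_i$, $V_i(z)$ and $u_i^0$ be the means over $\Omega_i$ of $b$, $V(\cdot,z)$ and $U_0$. Let $\phi_i^k$ be the mean of $\phi$ over $\Omega_i\times(t_k,t_{k+1})$, and let $\eta_i^0$ be the smallest $z\ge\min_{\Omega_i}b$ with $V_i(z)=u_i^0$. The method of [3, Eq. (36)] reads

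$$u_i^{k+1}+\frac\tau h\sum_{j\sim i}F_{ij}^k=u_i^k+\tau\phi_i^k,\qquad u_i^{k+1}=V_i(\eta_i^{k+1}),\qquad F_{ij}^k=a_{ij}^k\frac{\eta_i^{k+1}-\eta_j^{k+1}}h, \tag{4}$$

with face depths

$$a_{ij}^k=\text{mean over }\Gamma_{ij}\text{ of }V\Big(x,\tfrac12(\hat\eta_i^k+\hat\eta_j^k)\Big),\qquad \hat\eta_i^k=\max\Big(\eta_i^k,\min_{\Omega_i}b\Big). \tag{5}$$

Ref. [3] does not prescribe the head of a dry cell that leaves the system. The convention in (5) assigns to every dry cell the level of its lowest point.

**Algorithm 1**

> Input $b,D,\phi,U_0,h,\tau$, and set $\boldsymbol\eta^0$
> Do $k=0,1,\dots$
> &emsp; Compute $a_{ij}^k$ from (5)
> &emsp; Solve (4) on each group of cells connected by faces with $a_{ij}^k>0$
> End Do

An isolated cell that stays dry is given the head $\min_{\Omega_i}b$. Identifying $u^k$ with a piecewise constant function, the error is measured by

$$e^k=\|u^k-U(\cdot,t_k)\|_{L^1(\Omega)},\qquad e=\max_{t_k\le t_f}e^k .$$

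Throughout, $h$ is small and $C$ denotes constants that depend on the data, but not on $h$, $\tau$ or the auxiliary parameters $\delta,\sigma,r,M$.

The function $V_i$ is non-decreasing and 1-Lipschitz, and $|V_i(z)-V(x,z)|\le Ch$ on $\bar\Omega_i$. Moreover,

$$V_i(z)=z-b_i\qquad\text{for }\max_{\Omega_i}b\le z\le\min_{\Omega_i}(b+D). \tag{6}$$

Since $V(x,\cdot)$ is non-decreasing, and concave above $b(x)$, one has

$$\tfrac12(u_i^k+u_j^k)-Ch\le a_{ij}^k\le\max(u_i^k,u_j^k)+Ch,\qquad a_{ij}^k=0\ \text{ if }\ u_i^k=u_j^k=0. \tag{7}$$

Only (7) is used in Sections 3 and 4. Hence those results also hold when the mean of the two heads in (5) is replaced by their maximum.

**Lemma 1.** *For every $\tau>0$, Algorithm 1 is well defined, $\int_\Omega u^k=\int_\Omega U(\cdot,t_k)$, $|\eta_i^k|\le C$, and*

$$h^n\sum_k\sum_i(u_i^{k+1}-u_i^k)^2+\tau h^{n-2}\sum_k\sum_{\text{faces}}a_{ij}^k(\eta_i^{k+1}-\eta_j^{k+1})^2\le C. \tag{8}$$

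**Proof.** The volume identity follows by summing (4).

Consider a group of two or more cells. By (7) it contains water. It is not completely full, because a full cell has all its faces open, so a full group would be the whole grid, which **C** excludes. On this group, (4) has the form $\mathbf V(\boldsymbol\eta)+T\boldsymbol\eta=\mathbf b$, where $T$ is an irreducible graph Laplacian. The derivatives $V_i'$ are non-negative, have bounded variation, and are constant near $\pm\infty$. By [3, Theorem 2], such a system is solvable when $\sum b_i^{\mathrm{rhs}}$, the total of its right-hand side, lies strictly between zero and the total capacity. This has just been checked.

If the smallest head in the group were below $\min b$, then (4) would force its neighbours to have the same head, and the whole group would be dry. Likewise, under **C**, a largest head above $\max(b+D)$ would force the group to be full. Under **P**, equation (4) at the largest head shows that $\max(\max b,\max_i\eta_i^k)$ grows by at most $\tau\|\phi\|_\infty$ per step.

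Finally, let $P_i(u)=\int_0^uV_i^{-1}$, where $V_i$ is inverted on the interval in which it increases strictly. Then $P_i(u)-u^2/2$ is convex, and so

$$\eta_i^{k+1}(u_i^{k+1}-u_i^k)\ge P_i(u_i^{k+1})-P_i(u_i^k)+\tfrac12(u_i^{k+1}-u_i^k)^2,$$

also when the cell is dry or full. Multiplying (4) by $h^n\eta_i^{k+1}$ and summing gives (8). □

## 3. Comparison estimates

Let $\delta\le\sigma\le1$ satisfy $C_1h\le\delta\le\frac14\min D$, with $C_1$ a sufficiently large constant. Define a convex function $\beta$ by $\beta(0)=0$ and

$$\beta'(z)=\frac1L\log\Big(1+\frac{\min(z_+,\sigma)}\delta\Big),\qquad L=\log\Big(1+\frac\sigma\delta\Big)>\frac12 .$$

Thus $0\le\beta'\le1$ and $z_+-\sigma\le\beta(z)\le z_+$.

The numerical solution will be compared with given heads $G_i^k\ge b_i$ and fluxes $f_{ij}^k=-f_{ji}^k$. Set

$$A_i^k=V_i(G_i^{k+1}),\qquad \tilde v_{ij}^k=\frac{G_i^{k+1}-G_j^{k+1}}h,\qquad \psi_i^k=\beta'(\eta_i^{k+1}-G_i^{k+1}-\delta),$$

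and let $M\ge1$ bound $|\tilde v_{ij}^k|$. Define

$$\mathcal E=\tau h^n\sum_k\sum_i\sum_{j\sim i}\left[\frac{(\tilde v_{ij}^k)^2}{L}\,\frac{\sigma}{A_i^k+\sigma}+\frac{(f_{ij}^k-A_i^k\tilde v_{ij}^k)^2}{\delta^2}\right]+\frac{M^2}{\delta^2}\Big(\tau+\frac{h^2}\delta+M^2h^2\Big). \tag{9}$$

A pair $(i,k)$ is called a *flooding* if $u_i^k\le3\delta/4$ and $\psi_i^k>0$. In this case (6) gives $u_i^{k+1}\ge V_i(b_i+\delta)=\delta$. Hence, by (8), the set $\mathcal W^m$ of floodings with $k<m$ satisfies

$$h^n\,\#\mathcal W^m\le C/\delta^2. \tag{10}$$

**Lemma 2.** *For all $m$ with $t_m\le t_f$, one has*

$$h^n\sum_{k<m}\sum_i\psi_i^k\Big(u_i^{k+1}-u_i^k-\tau\phi_i^k+\frac\tau h\sum_{j\sim i}f_{ij}^k\Big)\le C\mathcal E+h^n\sum_{\mathcal W^m}\psi_i^k\,\frac\tau h\sum_{j\sim i}(f_{ij}^k)_+. \tag{11}$$

**Proof.** By (4), the left-hand side is the sum over steps and faces of $\tau h^n(f-F)p$, where $p=(\psi_i-\psi_j)/h$ and indices are dropped when possible. Only faces with $p\ne0$ matter, and these are oriented so that $p>0$.

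Let $\gamma_i=\eta_i^{k+1}-G_i^{k+1}-\delta$, $y=(\gamma_j)_+$ and $\kappa=1/(L(\delta+y))$. Then $y<\min(\gamma_i,\sigma)$ and $\kappa\le2/\delta$. Since $\beta'$ is concave on $[0,\infty)$, one has $\psi_i-\psi_j\le\kappa(\gamma_i-\gamma_j)$. Moreover, $F=a(\gamma_i-\gamma_j)/h+a\tilde v$. Consequently,

$$(f-F)p\le(f-a\tilde v)p-\frac a\kappa p^2. \tag{12}$$

Two cases are considered.

*$a\ge\delta/4$:* The right-hand side of (12) is at most $\kappa(f-a\tilde v)^2/(4a)$. Let $A=A_i^k$, $\bar A=V_i(G_i^{k+1}+\delta+y)$ and $\varepsilon=|a-\bar A|$. One has

$$|u_i^{k+1}-\bar A|\le\gamma_i-y\le|\eta_i^{k+1}-\eta_j^{k+1}|+Mh,$$

whereas (7) gives

$$|a-u_i^{k+1}|\le|u_i^{k+1}-u_i^k|+|u_j^{k+1}-u_j^k|+|\eta_i^{k+1}-\eta_j^{k+1}|+Ch .$$

Thus, by (8), the sum of $\tau h^n\varepsilon^2$ over these faces is at most $C(\tau+h^2/\delta+M^2h^2)$. Now write

$$f-a\tilde v=(f-A\tilde v)+(\bar A-a)\tilde v-(\bar A-A)\tilde v .$$

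Since $\kappa/a\le8/\delta^2$, the first two terms contribute at most $C\mathcal E$. If $a<\bar A/2$, then $0\le\bar A-A\le2\varepsilon$, and the third term is estimated like the second. Otherwise, $0\le\bar A-A\le\delta+y\le2\sigma$ implies

$$\frac{\kappa(\bar A-A)^2}{a}\le\frac{2\kappa(\bar A-A)^2}{\bar A}\le\frac2L\,\frac{\delta+y}{A+\delta+y}\le\frac4L\,\frac\sigma{A+\sigma},$$

which is also covered by (9).

*$a<\delta/4$:* By (7), $u_i^k\le3\delta/4$, so $(i,k)$ is a flooding. From (12),

$$(f-F)p\le\frac{f_+\psi_i}{h}+\frac{\kappa a\tilde v^2}4\le\frac{f_+\psi_i}h+M^2 .$$

The first term appears in (11). By (10), the second contributes at most $CM^2\tau/\delta^2$. □

Next, assume that there are depths $w_i^k\ge0$ and sources $\tilde\phi_i^k$ such that

$$w_i^{k+1}+\frac\tau h\sum_{j\sim i}f_{ij}^k=w_i^k+\tau\tilde\phi_i^k, \tag{13}$$

$$G_i^k\ge w_i^k+b_i,\quad\text{with equality unless }w_i^k>\max_{\Omega_i}D-\delta/2. \tag{14}$$

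Under **P**, equality always holds in (14). The amount by which the outflow from a cell exceeds its content is measured by

$$X_i^k=\Big(\frac\tau h\sum_{j\sim i}(f_{ij}^k)_+-\min\big\{w_i^k+\tfrac14\delta,\ \tfrac12\min D\big\}\Big)_+. \tag{15}$$

**Lemma 3.** *If (13) and (14) hold, then*

$$e^m\le C\Big(\sigma+\max_k\|w^k-U(\cdot,t_k)\|_{L^1}+\tau h^n\sum_{k,i}|\phi_i^k-\tilde\phi_i^k|+\mathcal E+\mathcal T+h^n\sum_{\mathcal W^m}X_i^k\Big). \tag{16}$$

*Here $\mathcal T=0$ under **P**. Under **C**,*

$$\mathcal T=\frac{h^2}{\tau\delta}+h^n\sum|w_i^{k+1}-w_i^k|,$$

*where the sum is over the pairs with $w_i^{k+1}>\min_{\Omega_i}D-3\sigma$.*

**Proof.** Let $g=u-w-\delta$ and $\tilde\psi_i^k=\beta'(g_i^{k+1})$. By (13), the bracket on the left of (11) equals $g_i^{k+1}-g_i^k+\tau(\tilde\phi_i^k-\phi_i^k)$. Moreover,

$$\tilde\psi_i^k(g_i^{k+1}-g_i^k)\ge\beta(g_i^{k+1})-\beta(g_i^k)+\tilde\psi_i^k(-g_i^k)_+. \tag{17}$$

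This is convexity if $g_i^k\ge0$, and follows from $z\beta'(z)\ge\beta(z)$ otherwise. At a flooding, $-g_i^k\ge w_i^k+\delta/4$.

Under **P** one has $\psi=\tilde\psi$. Indeed, both vanish if $\eta_i^{k+1}\le\max_{\Omega_i}b$, and otherwise their arguments coincide by (6).

Under **C**, set $\omega=\psi_i^k-\tilde\psi_i^k$, and let $c^-$ and $c^+$ be the minimum and maximum of $b+D$ on $\Omega_i$. One has

$$\omega\ge0,\qquad\omega=0\ \text{ if }\eta_i^{k+1}\le c^-,\qquad\omega\le Ch/\delta\ \text{ if }\eta_i^{k+1}\le c^+. \tag{18}$$

If equality holds in (14) at level $k+1$, this follows as before, the difference of the arguments being $\eta_i^{k+1}-b_i-u_i^{k+1}$. If not, then $\tilde\psi_i^k=0$ and $G_i^{k+1}+\delta>c^+$, which again gives (18).

When $\omega>0$, the new depth is within $Ch$ of the capacity of the cell, and equals it if $\eta_i^{k+1}\ge c^+$. Hence $\omega(u_i^{k+1}-u_i^k)\ge-Ch^2/\delta$ in general, and $\omega(u_i^{k+1}-u_i^k)\ge\frac12\omega\min D$ at a flooding. Furthermore, $\omega>0$ implies $\tilde\psi_i^k<1$, so $g_i^{k+1}<\sigma$ and $w_i^{k+1}>\min_{\Omega_i}D-3\sigma$. Thus the sum of $h^n\omega|w_i^{k+1}-w_i^k|$ is at most $\mathcal T$.

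In both cases, each flooding adds at least $h^n\psi_i^k\min\{w_i^k+\frac14\delta,\frac12\min D\}$ to the left-hand side of (11). Therefore

$$h^n\sum_i\beta(g_i^m)\le h^n\sum_i\beta(g_i^0)+\tau h^n\sum_{k,i}|\phi_i^k-\tilde\phi_i^k|+C\mathcal E+C\mathcal T+h^n\sum_{\mathcal W^m}X_i^k .$$

Since $u^m$ and $U(\cdot,t_m)$ have the same integral, $e^m=2\|(u^m-U(\cdot,t_m))_+\|_{L^1}$. Inequality (16) now follows from $z_+-\sigma\le\beta(z)\le z_+$. □

The next result controls floodings far from the exact shoreline. It uses the identity

$$(\chi_i-\chi_j)(\zeta_i^2\chi_i-\zeta_j^2\chi_j)=(\zeta_i\chi_i-\zeta_j\chi_j)^2-\chi_i\chi_j(\zeta_i-\zeta_j)^2. \tag{19}$$

**Lemma 4.** *Let $U$ be Lipschitz on $\bar Q$, let $0<s\le\frac12\min D$, and let $h,\tau$ be small. Let $N^m$ be the number of pairs $(i,k)$ with $k<m$ and*

$$U(x_i,t_k)\ge4s,\qquad u_i^k\le s/2,\qquad u_i^{k+1}\ge s .$$

*Then $h^nN^m\le C\tau\sum_{k=1}^me^k$, with $C$ depending also on $s$ and $U$.*

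**Proof.** Set

$$\zeta_i^k=\min\Big\{1,\frac{(U(x_i,t_k)-3s)_+}{s}\Big\},\qquad\xi_i=b_i+s-\eta_i^{k+1},\qquad\chi_i=(\xi_i)_+,$$

$$\Theta_i(u)=\int_{\min(u,s)}^s\big(b_i+s-V_i^{-1}(z)\big)\,dz .$$

The function $\Theta_i$ is convex and bounded, vanishes for $u\ge s$, and is at least $s^2/8$ for $u\le s/2$. Hence

$$\Theta_i(u_i^{k+1})-\Theta_i(u_i^k)\le-\chi_i(u_i^{k+1}-u_i^k).$$

For the pairs counted by $N^m$, one has $\zeta_i^k=1$ and the inequality remains true after $s^2/8$ is added on the left. Multiply by $h^n(\zeta_i^k)^2$, sum, and use (4) and $\phi\ge0$. This gives

$$\frac{s^2}8h^nN^m+h^n\sum_{k<m}\sum_i(\zeta_i^k)^2\big[\Theta_i(u_i^{k+1})-\Theta_i(u_i^k)\big]\le\tau h^n\sum_{k<m}\sum_{\text{faces}}F_{ij}^k\,\frac{\zeta_i^2\chi_i-\zeta_j^2\chi_j}h. \tag{20}$$

Here $hF_{ij}^k=a_{ij}^k[(b_i-b_j)-(\xi_i-\xi_j)]$. The left-hand side of (19) does not decrease when its first factor is replaced by $\xi_i-\xi_j$. Also, $|b_i-b_j|+|\zeta_i-\zeta_j|\le Ch$ and $\chi_i\le C$. Thus, with $Y=|\zeta_i\chi_i-\zeta_j\chi_j|$, each term on the right of (20) is at most

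$$a_{ij}^kh^{-2}(-Y^2+ChY+Ch^2)\le C .$$

The term vanishes unless $\zeta\chi>0$ in one of the two cells. In such a cell $u^{k+1}<s$, whereas $U(\cdot,t_{k+1})\ge2s$. These cells have total measure at most $e^{k+1}/s$.

Finally, sum by parts in $k$ on the left of (20). The term at $k=m$ is non-negative and the term at $k=0$ vanishes. The others are bounded by $C\tau e^k$, because $|\zeta_i^k-\zeta_i^{k-1}|\le C\tau$ and they involve only cells with $u^k<s$ and $U(\cdot,t_k)\ge2s$. □

## 4. Convergence

The comparison data are obtained by mollifying the exact solution. Extend $U,H,b,D,\phi$ to all $x\in\mathbb R^n$ by even reflections. Then (1) holds in $\mathbb R^n\times(0,t_f)$. Let $\rho_r\ge0$ be a smooth radial kernel with unit mass, supported in the space–time ball of radius $r$. For any function $q$, set

$$q_r(x,t)=(q*\rho_r)(x,r+\theta t),\qquad\theta=1-2r/t_f ,$$

and define

$$G=H_r+\Lambda r,\qquad w=U_r+b_r-b+\Lambda r,\qquad f=\theta(Uv)_r,\qquad\tilde\phi=\theta\phi_r. \tag{21}$$

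One has $\partial_tw+\nabla\cdot f=\tilde\phi$ in $Q$, and the normal component of $f$ vanishes on $\partial\Omega$. Moreover,

$$U_r\le w\le U_r+2\Lambda r,\qquad G-b-w=(H-b-U)_r\ge0 .$$

Let $G_i^k$ and $w_i^k$ be cell means at time $t_k$. Let $f_{ij}^k$ be the mean over $\Gamma_{ij}\times(t_k,t_{k+1})$ of the flux from $\Omega_i$ to $\Omega_j$, and let $\tilde\phi_i^k$ be defined like $\phi_i^k$. Then (13) holds exactly. Under **P**, so does (14).

**Theorem 1.** *Assume **P**, and let $U$ be a solution of (1). If $h\to0$ and $\tau/h\to0$, then $e\to0$.*

**Proof.** Fix $r$, $\delta$ and $\sigma=\sqrt\delta$. Since $f$ is bounded and $\tau/h\to0$, eventually $X_i^k=0$ for all $i,k$. The functions $f$, $w$ and $\nabla G$ are continuous on $\bar Q$, so the sums in (9) are Riemann sums and

$$\limsup\mathcal E\le\frac CL\|\nabla G\|_{L^2(Q)}^2+\frac C{\delta^2}\|f+w\nabla G\|_{L^2(Q)}^2 .$$

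Insert this into (16) and let $r\to0$. Then $w\to U$ boundedly and in $C([0,t_f];L^1)$, and $\tilde\phi\to\phi$ in $L^1(Q)$. Also, $\nabla G\to\nabla H$ and $f\to-U\nabla H$ in $L^2(Q)$. Hence

$$\limsup e\le C\Big(\sqrt\delta+\frac{\|\nabla H\|_{L^2(Q)}^2}{|\log\delta|}\Big),$$

and $\delta$ is arbitrary. □

In particular, the solution is unique under **P**.

**Theorem 2.** *Let $H$ and $\phi$ be Lipschitz on $\bar Q$, and let (3) hold for some $\lambda>0$ and $U_*>0$.*

*(i) Assume **P** and $\tau\le\lambda h$. Then, for small $h$, one has $e\le C/|\log h|$. If $b$ is constant, then $e\le Ch^{1/3}|\log h|$.*

*(ii) Assume **C** and $\tau=\lambda h$. Then $e\to0$ as $h\to0$.*

*The constants depend on the data, on $\lambda$ and $U_*$, and on the Lipschitz constants of $H$ and $\phi$.*

**Proof.** One may assume $U_*\le\frac14\min D$. Take $r=h^{1/2}$ and $\delta=h^{1/3}$. Condition (14) holds under **C** as well. Indeed, $(H-b-U)_r$ is non-zero only within distance $Cr$ of the set $\{U=D\}$, where $w\ge D-Cr$.

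*Consistency.* Here $M\le C$, and $f$ and $\nabla G$ have Lipschitz constants at most $C/r$. Since $U$ varies by at most $Cr$ over the support of the kernel, $|f+U\nabla G|\le Cr$. Also, $|A_i^k-U(x_i,t_k)|\le Cr$. Consequently,

$$|f_{ij}^k-A_i^k\tilde v_{ij}^k|\le C(r+h/r)\le Ch^{1/2}.$$

Let $\mathcal E_1$ be the part of (9) that contains $L$. It follows that $\mathcal E\le\mathcal E_1+Ch^{1/3}$. The second and third terms in (16) are at most $Cr$.

*Shallow cells.* Suppose $U(x_i,t_k)\le U_*/2$. Then $U<U_*$ on the support of the kernel, and (3) gives

$$\lambda|f(x_i,t_k)|_1\le U_r(x_i,t_k)\le w_i^k+Ch .$$

In each coordinate direction a constant vector points out of the cell through at most one of the two opposite faces. Hence

$$\frac\tau h\sum_{j\sim i}(f_{ij}^k)_+\le\lambda\big(|f(x_i,t_k)|_1+Ch/r\big)\le w_i^k+Ch^{1/2}.$$

Since $h^{1/2}=o(\delta)$, one has $X_i^k=0$.

*Deep cells.* Suppose $U(x_i,t_k)>U_*/2$, and set $s=U_*/8$. One has $X_i^k\le C$. At a flooding, $u_i^k\le s/2$ and $u_i^{k+1}\ge A_i^k\ge s$, so Lemma 4 applies. Thus (16) becomes

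$$e^m\le C\big(\sigma+\mathcal E_1+\mathcal T+h^{1/3}\big)+C\tau\sum_{k=1}^me^k .$$

The discrete Gronwall inequality yields

$$e\le C\big(\sigma+\mathcal E_1+\mathcal T+h^{1/3}\big). \tag{22}$$

With $\sigma=\sqrt\delta$ one has $\mathcal E_1\le C/L\le C/|\log h|$, which proves the first bound in (i). Under **C**, with the same $\sigma$,

$$\mathcal T\le Ch^{2/3}+C\iint_{\{U>D-4\sigma\}}|\partial_tU|\,dx\,dt .$$

This tends to zero, because $\partial_tU=0$ a.e. on $\{U=D\}$. Thus (ii) is proved.

Finally, assume **P**, let $b$ be constant, and take $\sigma=\delta$. Test (1) with the non-positive function $\delta^{-1}\log\frac{U+\varepsilon}{U+\delta}$, where $0<\varepsilon<\delta$, and let $\varepsilon\to0$. This gives

$$\iint_Q\frac{|\nabla U|^2}{U+\delta}\le\frac1\delta\int_0^{\max U}\log\Big(1+\frac\delta z\Big)dz\le C|\log\delta| .$$

The integrand on the left is convex in $(U,\nabla U)$, so the same bound holds for $w=U_r$. On $\Omega_i\times(t_k,t_{k+1})$ one has $|\tilde v_{ij}^k|\le|\nabla w|+Ch/r$ and $A_i^k\ge w-Ch$. Therefore $\mathcal E_1\le C\delta|\log\delta|+Ch$, and (22) gives the second bound in (i). □

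**Remark 1.** Theorem 2 makes no assumption on the shape or the topology of the shoreline. It also places no Courant restriction on dry slopes or in deep water. Lipschitz continuity of $H$ is, however, a genuine hypothesis. It can fail, e.g., when a dry hole closes in two dimensions [2]. Under **P**, such flows are covered by Theorem 1.

## 5. A necessary condition

In this section **P** holds, $b=0$, $\phi=0$ and $\tau=\lambda h$. Thus $\eta_i^k=u_i^k$ and $a_{ij}^k=\frac12(u_i^k+u_j^k)$. Let $B_R=\{x:|x-x_0|_1<R\}\subset\Omega$.

The one-cell rule does not by itself limit the shoreline speed at later times. While the true shoreline moves slowly, the numerical wet region runs ahead of it as a thin film, which might later carry a fast front. The next result shows that this film is too thin to do so.

**Lemma 5.** *Assume $e\to0$, and let $U(\cdot,t)=0$ in $B_R$ for all $t\le t_1$. Then, for every $R'<R$ and all small $h$,*

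$$u_i^k\le\exp(-h^{-1/5})\qquad\text{for }x_i\in B_{R'},\ t_k\le t_1 .$$

**Proof.** Let $R''=(R+R')/2$ and

$$E(\rho)=\tau h^n\sum_{t_k\le t_1}\ \sum_{x_i\in B_\rho}(u_i^k)^3 .$$

By assumption $E(R'')\to0$. Let $R'\le\rho-d<\rho\le R''$ with $4h\le d\le1$, and write $E=E(\rho)\le1$. Choose $\zeta_i\in[0,1]$ equal to one in $B_{\rho-d}$ and to zero outside $B_{\rho-h}$, with $|\zeta_i-\zeta_j|\le2h/d$. Set $q_i^k=\zeta_iu_i^k$, so that $q^0=0$. Multiplying (4) by $h^n\zeta_i^2u_i^{k+1}$ and using (19), one obtains

$$\max_kh^n\sum_i(q_i^k)^2+h^n\sum_{k,i}(q_i^{k+1}-q_i^k)^2+\tau h^{n-2}\sum_{k}\sum_{\text{faces}}a_{ij}^k(q_i^{k+1}-q_j^{k+1})^2\le\frac{CE}{d^2}, \tag{23}$$

where only time levels up to $t_1$ are included.

Consider a face with $u_i^{k+1}\ge u_j^{k+1}$, and let $J=|(q_i^{k+1})^2-(q_j^{k+1})^2|$. If $a_{ij}^k\ge u_i^{k+1}/4$, then

$$J\le4\sqrt{u_i^{k+1}a_{ij}^k}\;|q_i^{k+1}-q_j^{k+1}| .$$

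Otherwise $u_i^k<u_i^{k+1}/2$, and

$$J\le\max(\zeta_i,\zeta_j)^2(u_i^{k+1})^2\le8(q_i^{k+1}-q_i^k)^2+8(h/d)^2(u_i^{k+1})^2 .$$

Hence (23), Hölder's inequality and $\tau=\lambda h$ give

$$\tau h^{n-1}\sum_k\sum_{\text{faces}}J\le Cd^{-2}E^{2/3}.$$

The left-hand side is the time integral of the total variation of $q^2$. For a compactly supported $z\ge0$, the Sobolev inequality implies $\int z^{1+1/n}\le C\|z\|_{L^1}^{1/n}\,\mathrm{TV}(z)$. With $z=q^2$, this yields

$$\tau h^n\sum_{k,i}(q_i^k)^{2+2/n}\le C(d^{-2}E)^{1/n}\,d^{-2}E^{2/3}.$$

For $n=2$ directly, and for $n=1$ after Hölder's inequality, it follows that

$$E(\rho-d)\le Cd^{-3}E(\rho)^{7/6}.$$

Let $E_l=E(R'+2^{-l}(R''-R'))$. Then $E_{l+1}\le C8^lE_l^{7/6}$ as long as $2^l\le c/h$, where $c>0$ and $C$ now depend on $R''-R'$. For a large constant $K$, the numbers $Y_l=K8^{6l}E_l$ satisfy $Y_{l+1}\le Y_l^{7/6}$. Since $Y_0\to0$, one has $Y_l\le\exp(-(7/6)^l)$ for small $h$. Take the last admissible $l$. The claim follows from $\log_2(7/6)>1/5$ and $\tau h^n(u_i^k)^3\le E_l$. □

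**Theorem 3.** *Assume **P**, $b=0$, $\phi=0$, $\tau=\lambda h$, and $e\to0$. If $U(\cdot,t)=0$ in $B_R$ for all $t\le t_1$, then*

$$U(\cdot,t)=0\quad\text{in }B_{R-(t-t_1)/\lambda}\qquad\text{for }t_1\le t\le t_f .$$

**Proof.** Fix $R'<R$ and an integer $l\ge1$, and set $\varepsilon=\exp(-h^{-1/5})$. From (4),

$$u_i^{k+1}\le u_i^k+\frac Ch\Big(u_i^k+\max_{j\sim i}u_j^k\Big)\max_{j\sim i}u_j^{k+1}. \tag{24}$$

Suppose that $u^k\le2\varepsilon$ at the cell centres in $B_\rho$. Bounding the last factor of (24) by a constant shows that, throughout the next $l$ steps,

$$u\le2\varepsilon(C/h)^l\le\varepsilon^{2/3}\qquad\text{in }B_{\rho-lh}.$$

A second application of (24) then shows that, in $B_{\rho-(l+1)h}$, each of these steps increases $u$ by at most $C\varepsilon^{4/3}/h$. There are at most $C/h$ steps in all, and $C\varepsilon^{4/3}/h^2\le\varepsilon$ for small $h$.

Start from the bound $u\le\varepsilon$ of Lemma 5. By induction, $u\le2\varepsilon$ persists in a ball whose radius decreases by $(l+1)h$ every $l$ steps. Letting $h\to0$ gives $U(\cdot,t)=0$ in the ball of radius $R'-(1+1/l)(t-t_1)/\lambda$. Finally, let $l\to\infty$ and $R'\to R$. □

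The shoreline is called *regular* if it is a compact $C^1$ hypersurface in $\Omega\times[0,t_f]$, and $U$ is $C^1$ on the closure of the wet region, with $\nabla U\ne0$ on the shoreline. It then advances along its unit normal $\nu$ with speed $S=|v|>0$, and $v=S\nu$ there (Darcy's law, see [2]). Define the shoreline Courant number by

$$\mathrm{Cr}=\lambda\max_{\text{shoreline}}|v|_1 .$$

**Corollary 1.** *Assume **P**, $b=0$, $\phi=0$, $\tau=\lambda h$, and let the shoreline be regular. If $\mathrm{Cr}<1$, then $e\le Ch^{1/3}|\log h|$. If $\mathrm{Cr}>1$ for $n=1$, or $\mathrm{Cr}>(1+\sqrt2)/2$ for $n=2$, then $e$ does not tend to zero.*

**Proof.** If $\mathrm{Cr}<1$, then (3) holds for small $U_*$ by continuity, and Theorem 2 applies.

Conversely, assume $e\to0$, and consider a shoreline point $x_1$ at a time $t_1<t_f$. Let $|\nu|_\infty=\max_l|\nu_l|$ and $\alpha>0$. For small $R$, the ball $B_R$ centred at $x_0=x_1+R(|\nu|_\infty+\alpha)\nu$ is dry at time $t_1$. It is also dry earlier, since the shoreline never recedes. By Theorem 3, $x_0$ stays dry until $t_1+\lambda R$. Letting $R\to0$ and then $\alpha\to0$ gives $\lambda S\le|\nu|_\infty$. Therefore

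$$\lambda|v|_1=\lambda S|\nu|_1\le|\nu|_1|\nu|_\infty .$$

The right-hand side equals $1$ for $n=1$, and is at most $(1+\sqrt2)/2$ for $n=2$. The bound extends to $t_1=t_f$ by continuity. □

**Remark 2.** When $\nu$ is parallel to a grid axis or to a diagonal, $|\nu|_1|\nu|_\infty=1$. At such points the necessary and the sufficient conditions have the same constant.

## 6. A modified algorithm

The restriction on the time step can be removed by keeping all faces slightly open. For $\mu>0$, let **Algorithm 2** be Algorithm 1 with $a_{ij}^k$ replaced by $\max(a_{ij}^k,\mu)$. No water is added to any cell. Each step is still one mildly nonlinear system, now posed on the whole grid. Volume conservation, non-negativity and Lemma 1 remain valid.

**Theorem 4.** *Assume **P**, and let $U$ be a solution of (1). If $h\to0$, $\mu\to0$ and $\tau/\mu\to0$, then the error of Algorithm 2 tends to zero. In particular, for $\mu=\sqrt\tau$, no relation between $\tau$ and $h$ is needed.*

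**Proof.** Fix $r$, $\delta$ and $\sigma=\sq\delta$ as in Theorem 1, and let $\mu<\delta/4$. The faces with $a\ge\delta/4$ are not affected by the modification, and are treated as in Lemma 2.

At any other face with $p>0$, the pair $(i,k)$ is a flooding. Since $a\ge\mu$, inequality (12) gives

$$(f-F)p\le\frac{\kappa(f-a\tilde v)^2}{4a}\le\frac{C(\|f\|_\infty+M)^2}{\delta\mu}.$$

By (10), the last sum in (11), and hence the last sum in (16), can be replaced by $C(\|f\|_\infty+M)^2\tau/(\mu\delta^3)$. This tends to zero, and the proof is completed as for Theorem 1. □

**Remark 3.** Algorithm 2 preserves any state of rest with a single water level. Lakes at different levels, however, exchange a flux through the dry ground, which vanishes only as $\mu\to0$.

## 7. A spreading mound

Assume **P**, $b=0$ and $\phi=0$, and let $x_0$ be the centre of $\Omega$. Consider the Barenblatt solution [2]

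$$U=\frac{\big(R(t)^2-|x-x_0|^2\big)_+}{2(n+2)(t+t_*)},\qquad R(t)=R_0\Big(1+\frac t{t_*}\Big)^{1/(n+2)}, \tag{25}$$

where $t_*>0$ and $R(t_f)<\frac12$. In the wet region, $v=(x-x_0)/((n+2)(t+t_*))$. Thus $|v|_1$ is largest at $t=0$, where the shoreline meets a diagonal, and

$$\mathrm{Cr}=\lambda\sqrt n\,R'(0)=\frac{\lambda\sqrt n\,R_0}{(n+2)t_*}.$$

**Theorem 5.** *For the solution (25) and $\tau=\lambda h$, Algorithm 1 converges if and only if $\mathrm{Cr}\le1$. Moreover, if $h,\tau\to0$ but $\tau/h$ does not tend to zero, then there is a Lipschitz initial depth over a flat bed for which Algorithm 1 does not converge.*

**Proof.** If $\mathrm{Cr}\le1$, then (3) holds and Theorem 2 applies.

Now let $\tau\ge\lambda h$ and $\mathrm{Cr}>1$. By (7), a cell can be wet at level $k+1$ only if it, or a neighbour, is wet at level $k$. Hence $u^k$ vanishes where

$$\frac1{\sqrt n}\sum_l(x-x_0)_l>R_0+\frac{t_k}{\lambda\sqrt n}+Ch .$$

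Since $R'(0)>1/(\lambda\sqrt n)$, for small $t>0$ the exact solution has a positive volume in this half-space, bounded below independently of $h$. So $e$ does not tend to zero.

For the last statement, pass to a subsequence with $\tau\ge\lambda h$ for some $\lambda>0$. Take the initial depth from (25), with $t_*$ so small that $\mathrm{Cr}>1$. By uniqueness, the solution is given by (25) for small times, and the previous argument applies. □

Thus the constant in (3) and the requirement $\tau/h\to0$ in Theorem 1 are both optimal.

**Remark 4.** The failure need not be small. Let $U_0$ equal one on a cube inside $\Omega$ and zero elsewhere, and let $\tau\to0$ with $\tau/h\to\infty$. Then $u^k\le1$, the volume is conserved, and the numerical wet region shrinks to the cube. Hence $u^k\to U_0$ at all times: the computed dam never breaks, although every step is stable, conservative and solved exactly.

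**Remark 5.** If the face depths are updated by $m$ Picard iterations per step, the wet region gains at most $m$ layers per step. The argument of Theorem 5 then shows that convergence fails for $\mathrm{Cr}>m$. No fixed number of such iterations gives unconditional convergence.

## 8. Conclusions

The convergence of a semi-implicit wetting and drying method for the Boussinesq equation has been analysed on uniform grids. For phreatic flows the method converges for all bounded data precisely when $\tau/h\to0$. For Lipschitz solutions, including source-free confined–unconfined flows, a Courant number not exceeding one near the shoreline is sufficient. For source-free phreatic flows over a flat bed with a regular shoreline, this condition is essentially necessary. In the phreatic case, a floor of size $\sqrt\tau$ on the face depths restores unconditional convergence without changing the form of the mildly nonlinear system.

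Some questions are left open. In two dimensions, the range $1<\mathrm{Cr}\le(1+\sqrt2)/2$ is not settled for general shorelines. The error bounds of Theorem 2 are not claimed to be optimal. Sinks, such as the pumping well in the test problem of [3], variable porosity and conductivity, and the momentum equations of the models in [5,6] have not been considered.
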